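# Blind Separation of White Sources from Their Periodogram: A Sharp Threshold in the Number of Weakly Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sources with identical spectra cannot be separated from their theoretical covariances. We ask whether they can be separated from their empirical ones, that is, from the matrix periodogram at all Fourier frequencies. We consider a square noiseless mixture of $K$ independent white sources with a common symmetric density. If this density is non-Gaussian and satisfies a log-Sobolev inequality, and $K$ is large enough, a blind estimator based on the periodogram alone separates the sources at rate $T^{-1/2}$, where $T$ is the record length. We then find how many sources are needed when each is Gaussian noise plus a weak bounded symmetric signal of nonzero kurtosis. If $\kappa$ is the kurtosis of a source, the critical number is asymptotic to $\Lambda_c/\kappa^2$ as the signal becomes weak. The constant $\Lambda_c$ is explicit and is about 38. Above the threshold, all the sources are recovered. Below it, no function of the periodogram consistently recovers even one. The results concern information: the estimator is not computationally practical.**

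***Index Terms*—Maximum likelihood, periodogram, phase transition, second-order statistics, separation of sources.**

## I. Introduction

Blind separation methods for stationary sources fall into two families. One uses nonlinear functions of the data and needs non-Gaussian sources [1], [2]. The other uses lagged covariances and needs distinct spectra [1], [3]–[5]. It is commonly concluded that second-order statistics are useless for white sources.

Pham and Garat [1] derived a method of each kind from a working likelihood. For the second, they treated the Fourier coefficients of the record as independent Gaussian vectors, so that the likelihood depends only on the periodogram. They also warned that this approximation is valid for finitely many frequencies and not for all of them at once. Their warning leaves a question open. Does the whole periodogram retain enough of the non-Gaussian structure to separate sources that have the same spectrum?

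We show that the answer depends on the *number* of sources, and that more sources make the problem easier. The periodogram discards one phase per frequency, common to all channels, and every non-Gaussian source gives some evidence about these phases. Beyond a critical amount of evidence, the mixing matrix can be estimated at the parametric rate. For identically distributed, symmetric, weakly non-Gaussian sources, we locate this point to first order, constant included, and prove that separation is impossible before it.

For Gaussian series, the approximation by independent Fourier coefficients is justified by contiguity [6] and by asymptotic equivalence [7]. For non-Gaussian series, expansions for nonlinear functionals of the periodogram are available, e.g., [8]. Transitions in phase retrieval have been studied for Fourier intensities with photon noise [9] and for random sensing matrices [10]. These works do not treat an unknown mixing matrix. The restriction to Fourier frequencies matters: for two or more channels, the covariances of the zero-padded record at all lags generically determine the record itself, up to sign [11].

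Several of our tools come from spin glasses and spiked tensors. We use Guerra's interpolation [12], in its Bayesian form [13], [14] and in the constrained form of El Alaoui and Krzakala [15], together with a truncated second moment in the spirit of [16]. Those works concern additive Gaussian noise, whereas here the likelihood is a nonlinear function of a record with a fixed number of channels. Propositions 3.1 and 3.2 bridge this gap. We have not seen Proposition 3.1, or the estimator of Section II-B, elsewhere.

The record is the $K\times T$ matrix $X=AS$, where $A$ is unknown and invertible. The entries of $S$ are independent, with a common symmetric density $f$ of unit variance. The periodogram is the family

$$
P_X(k)=d_X(k)d_X(k)^*,\qquad d_X(k)=T^{-1/2}\sum_t X(t)e^{-2\pi ikt/T},\qquad 0\le k<T.
$$

Knowing it is equivalent to knowing the circular sample covariance matrices at all lags. Time indices are taken modulo $T$, and limits are for $T\to\infty$ with $K$ and $f$ fixed. A dot denotes the Euclidean inner product of vectors or matrices, $\|\cdot\|$ the corresponding norm, and $^{\mathsf T}$ the transpose. Scalar functions act on matrices entrywise.

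## II. The ML Approach Based on the Periodogram

### A. Likelihood of the Periodogram

Let $\mathcal G$ be the group of real orthogonal circulant matrices of order $T$. Its elements are

$$
U_{st}=u_{s-t},\qquad u_s=T^{-1}\sum_k\zeta_ke^{2\pi iks/T},\qquad |\zeta_k|=1,\quad \zeta_{T-k}=\bar\zeta_k .
$$

We write $u,v$ for the first columns of $U,V$; they have unit norm. Under the Haar probability $dU$, the $\zeta_k$ with $0\le k\le T/2$ are independent. They are uniform on the circle, except for $k=0$ and $k=T/2$, where they are random signs.

Two records $X,X'$ have the same periodogram if and only if $X'=XU$ for some $U\in\mathcal G$. Let $\ell$ be the ratio of $f$ to the standard Gaussian density, and put

$$
L(x)=\prod_{i,t}\ell(x_{it}),\qquad \bar L(x)=\int L(xU)\,dU. \tag{2.1}
$$

Then $\bar L$ is the likelihood ratio between the periodogram of $S$ and that of standard Gaussian white noise.

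### B. Derivation of the Separation Procedure

As in [1], we replace the unknown $\log\ell$ by working functions. Fix a sequence $\phi_1,\phi_2,\ldots$ that is dense among the 1-Lipschitz functions vanishing at zero, for the norm $\sup_x|\phi(x)|/(1+x^2)$. For $O$ in the orthogonal group $\mathrm O(K)$, define

$$
F(O,\phi;x)=\frac1T\log\int\exp\Big\{\sum_{i,t}\phi[(OxU)_{it}]\Big\}\,dU .
$$

Maximizing $F$ would be hard to justify, because the fitted phases depend on the data. We use its symmetries instead. Let $\mathcal W$ be the group of signed permutation matrices. The law of $S$ is invariant under $\mathcal W$, so we look for a basis in which $F$ is nearly invariant too.

For a function $m(O,\phi)$, put

$$
\|m\|_*^2=\sum_n2^{-n}\int m(O,\phi_n)^2\,dO,\qquad m^M(O,\phi)=m(OM,\phi),
$$

where $dO$ is the Haar probability. Let $\hat\Sigma=XX^{\mathsf T}/T$ and $\hat F=F(\cdot,\cdot\,;\hat\Sigma^{-1/2}X)$. The estimator is

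$$
\hat A=\hat\Sigma^{1/2}\hat R,\qquad 
\hat R\in\arg\min_{R\in\mathrm O(K)}\ \max_{\Pi\in\mathcal W}\big\|\hat F^{R\Pi R^{\mathsf T}}-\hat F\big\|_* . \tag{2.2}
$$

It does not involve $f$. It is a function of the periodogram, since $\hat\Sigma$ and $\hat F$ are unchanged when $X$ is replaced by $XU$. We say that it *separates at rate $T^{-1/2}$* if, for every invertible $A$,

$$
\operatorname{dist}(\hat A^{-1}A,\mathcal W)=O_P(T^{-1/2}).
$$

### C. Statement of the Results

We use the following concentration property of $f$. There is a constant $\varsigma$ such that every $\beta$-Lipschitz function $H$ of any number of independent variables with density $f$ satisfies

$$
\log Ee^{H-EH}\le\varsigma\beta^2/2,\qquad\text{and hence}\qquad \operatorname{var}H\le\varsigma\beta^2. \tag{2.3}
$$

This follows from a log-Sobolev inequality, and in particular from $-(\log f)''\ge1/\varsigma$ [17, Ch. 5]. It holds for the uniform density and for the densities proportional to $\exp(-|s|^p/p)$, $p\ge2$, considered in [1].

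*Theorem 2.1:* Let $f$ be symmetric and non-Gaussian, and satisfy (2.3). There is $K_0(f)$ such that, for every $K\ge K_0(f)$, the estimator (2.2) separates at rate $T^{-1/2}$.

To locate the threshold, we consider sources distributed as

$$
aY+\sqrt{1-a^2}\,Z. \tag{2.4}
$$

Here $Z$ is standard Gaussian, and $Y$ is independent of $Z$, bounded, symmetric and of unit variance, with $\kappa_Y=EY^4-3\ne0$. The kurtosis of a source is $\kappa=a^4\kappa_Y$.

Let $\nu$ be a circular complex Gaussian variable with $E|\nu|^2=1$, and let $I_0$ be the modified Bessel function. Define

$$
D(r)=E\log I_0\big(2|r+\sqrt r\,\nu|\big)-r,\qquad 
\Lambda_c=\frac{81}{32}\min_{r>0}\frac{r^4}{D(r)^3}. \tag{2.5}
$$

The number $D(r)$ is the Kullback–Leibler divergence of the law of $\sqrt r\,e^{i\theta}+\nu$, with $\theta$ uniform, from that of $\nu$. Convexity gives $D(r)\le r$, and the second moment of the likelihood ratio gives $D(r)\le\log I_0(2r)\le r^2$. Hence the minimum is attained at some $r_*$, and $2<\Lambda_c<\infty$.

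Finally, let $p_K(\rho)\le2Ke^{-K\rho^2/2}$ be the probability that a uniform unit vector of $\mathbb R^K$ has a coordinate of modulus at least $\rho$.

*Theorem 2.2:* Fix $Y$ as above and $0<\epsilon\le1$. There is $a_0>0$ such that the following holds for the sources (2.4), for all $0<a\le a_0$ and all $K\ge2$.

1. If $K\kappa^2\ge\Lambda_c+\epsilon$, the estimator (2.2) separates at rate $T^{-1/2}$.
2. If $K\kappa^2\le\Lambda_c-\epsilon$, let $A$ be uniform on $\mathrm O(K)$, and let $\hat b$ be any unit vector computed from the periodogram of $X$, possibly with knowledge of $f$. Then, for every $0<\rho<1$,

$$
\limsup_{T\to\infty}P\Big\{\max_j|(\hat b^{\mathsf T}A)_j|\ge\rho\Big\}\le C\sqrt{p_K(\rho)}, \tag{2.6}
$$

where $C$ depends only on the law of $Y$.

The number $(\hat b^{\mathsf T}A)_j$ is the correlation of the output $\hat b^{\mathsf T}X(t)$ with source $j$, for the given weights $\hat b$. Since $p_K(\rho)\to0$ as $\rho\to1$, part 2 rules out any procedure that consistently extracts one source for every $A$. For large $K$, it says that the attainable correlation is $O(\sqrt{\log K/K})$, the order of a random guess.

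## III. Asymptotic Properties of the Likelihood

For a matrix $M$, put $\Theta(M)=\sum_{s,t}M_{st}^4$. For $U\in\mathcal G$, put $\xi(U)=\Theta(U)/T=\sum_su_s^4$. The Hermite polynomials $H_k$ are defined by $e^{wx-w^2/2}=\sum_kw^kH_k(x)/k!$.

### A. A Correlation Inequality

The first result bounds the correlation between a product density and a rotated copy of it. The bound does not depend on the dimension.

*Proposition 3.1:* There are absolute constants $\tau_0,C_0>0$ with the following property. Let

$$
\ell=1+\sum_{k\ge4}c_kH_k/\sqrt{k!},\qquad |c_k|\le\tau^k,\quad 0<\tau\le\tau_0,
$$

and let $L(x)=\prod_t\ell(x_t)$. If $x$ is a standard Gaussian vector of any dimension and $M$ is orthogonal, then

$$
E[L(x)L(Mx)]\le\exp\{C_0\tau^8\Theta(M)\}.
$$

*Proof:* We expand $L(x)$ and represent each Hermite factor by a Cauchy integral, whose radius is chosen in view of the preceding factors.

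*Step 1: a potential.* On $\mathbb C=\mathbb R^2$, let $\chi(w)=|w|^4/(1+|w|^2)$. Differentiation gives $|\nabla\chi|^2\le16\chi$ and bounds the Hessian by $C\min(|w|^2,1)$. Therefore

$$
\chi(w+y)\le2\chi(w)+8|y|^2, \tag{3.1}
$$

$$
\chi(w+y)\le\chi(w)+\nabla\chi(w)\cdot y+C\sqrt{\chi(w)}\,|y|^2+C|y|^4. \tag{3.2}
$$

Moreover,

$$
1+\sum_{k\ge4}|w|^k/\sqrt{k!}\le e^{4\chi(w)}.
$$

Indeed, the left side is at most $1+|w|^4/2$ for $|w|\le1$, and it is always at most $\sqrt2e^{|w|^2}$ by the Schwarz inequality.

For a complex vector $z$, put $e_z(x)=\exp(z^{\mathsf T}x-z^{\mathsf T}z/2)$ and $\mathcal E(z)=\sum_s\chi[(Mz)_s]$. Since $e_z(x)=e_{Mz}(Mx)$,

$$
\big|E[e_{z/\tau}(x)L(Mx)]\big|
=\prod_s\Big|1+\sum_{k\ge4}\frac{c_k(Mz)_s^k}{\tau^k\sqrt{k!}}\Big|\le e^{4\mathcal E(z)}. \tag{3.3}
$$

Define

$$
\alpha_t=\Big|\sum_sM_{st}\nabla\chi[(Mz)_s]\Big|,\qquad
\beta_t=\sum_sM_{st}^2\sqrt{\chi[(Mz)_s]},
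$$

$$
\mu_t(z)=\alpha_t^2+\beta_t^2+\sum_sM_{st}^4 .
$$

Orthogonality gives $\sum_t\alpha_t^2\le16\mathcal E(z)$. The matrix $(M_{st}^2)$ is doubly stochastic, so $\sum_t\beta_t^2\le\mathcal E(z)$. Thus

$$
\sum_t\mu_t(z)\le\Theta(M)+17\mathcal E(z). \tag{3.4}
$$

If $\mu_t(z)\le1$, then by (3.2), adding to $z_t$ a number of modulus $\mu_t(z)^{-1/4}$ increases $\mathcal E$ by at most an absolute constant $C_1$.

*Step 2: choice of the radii.* The expansion of $L(x)$ consists of the terms

$$
\frac1{n!}\prod_{j=1}^n\frac{c_{k_j}H_{k_j}(x_{t_j})}{\sqrt{k_j!}},\qquad n\ge0,\quad t_1,\ldots,t_n\text{ distinct},\quad k_j\ge4 .
$$

For any $\rho>0$ and $\omega$ uniform on the unit circle,

$$
\frac{c_kH_k(x_t)}{\sqrt{k!}}=c_k\tau^k\sqrt{k!}\,\rho^{-k}\,E_\omega\big[\omega^{-k}e_{\rho\omega/\tau}(x_t)\big].
$$

Apply this to the factors in order, with independent $\omega_1,\ldots,\omega_n$. The $j$th radius may depend on $\omega_1,\ldots,\omega_{j-1}$, as one sees by integrating in reverse order.

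Start from $z=z'=0$. At a factor with indices $(t,k)$, let $\mu=\mu_t(z)$ and proceed as follows.

- If $k^2\mu\le1$, take $\rho=\mu^{-1/4}$ and add $\rho\omega$ to $z_t$.
- Otherwise, take $\rho=\sqrt k$ and add $\rho\omega$ to $z'_t$.

In both cases $k\le\rho^2$, and

$$
\sqrt{k!}\,\rho^{-k}\le(k/\rho^2)^{k/2}\le(k/\rho^2)^2\le k^2\mu .
$$

Let $z^{(j)}$ be the value of $z$ after $j$ factors. Then $\mathcal E(z^{(j)})\le C_1j$. At the end, $\|z'\|^2\le\sum_jk_j$, so (3.1) gives

$$
4\mathcal E(z+z')\le8C_1n+32\sum_jk_j .
$$

*Step 3: summation.* By (3.3), the contribution of the term to $E[L(x)L(Mx)]$ is at most

$$
\frac1{n!}E_\omega\prod_{j=1}^n\Big\{\tau^{2k_j}k_j^2e^{32k_j+8C_1}\mu_{t_j}(z^{(j-1)})\Big\}.
$$

Let $\eta=\sum_{k\ge4}\tau^{2k}k^2e^{32k+8C_1}$, which is at most $C\tau^8$ when $\tau_0$ is small. Sum over $(t_n,k_n)$, then over $(t_{n-1},k_{n-1})$, and so on, using (3.4). With $C_2=17C_1$, the total is at most

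$$
\sum_{n\ge0}\frac{\eta^n}{n!}\prod_{j=0}^{n-1}[\Theta(M)+C_2j]=(1-C_2\eta)^{-\Theta(M)/C_2}\le e^{2\eta\Theta(M)},
$$

provided that $C_2\eta\le1/2$. ■

### B. The Score of Weakly Non-Gaussian Sources

In the rest of this section, the sources follow (2.4) with $a$ small, and constants depend only on the law of $Y$.

The Hermite coefficients of $\ell$ are $c_k=a^kEH_k(Y)/\sqrt{k!}$, and they vanish for $k=1,2,3$. Cramér's bound $|H_k(y)|\le1.09\sqrt{k!}\,e^{y^2/4}$ shows that Proposition 3.1 applies with $\tau=Ca$.

With $\sigma^2=1-a^2$, we also have

$$
\log\ell(x)=\text{constant}-\frac{a^2x^2}{2\sigma^2}+\phi_a(x), \tag{3.5}
$$

where $\phi_a(x)$ is $\log E\exp(axY/\sigma^2-a^2Y^2/2\sigma^2)$ minus its value at zero. For small $a$, the function $\phi_a$ is 1-Lipschitz.

Let $g=(\log\ell)'$. Denote by $\mathcal V(z,\beta)$ the variance of $Y$ after tilting its law by $\exp(zY-\beta Y^2/2)$. Then

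$$
g'(x)=a^2\sigma^{-4}\big[\mathcal V(ax/\sigma^2,a^2/\sigma^2)-\sigma^2\big].
$$

The function $\mathcal V$ is even in $z$. It and each of its derivatives are bounded, since $Y$ is. Taylor's formula gives

$$
\mathcal V=1+\kappa_Yz^2/2-(\kappa_Y+2)\beta/2+O(z^4+\beta^2).
$$

As $g(0)=0$, it follows that

$$
|g'|\le Ca^2,\qquad |g(x)-\kappa H_3(x)/6|\le Ca^6(1+|x|^5). \tag{3.6}
$$

In particular, $-(\log f)''=1-g'\ge1/2$, so (2.3) holds with $\varsigma=2$.

Assume now that

$$
2\le K\le(\Lambda_c+2)/\kappa^2. \tag{3.7}
$$

We shall let the amplitude in (2.4) run through $0<b\le a$ with $K$ fixed. Put $\lambda_b=K\kappa_Y^2b^8/24$ and $\lambda=\lambda_a$. At amplitude $b$, the gradient of $x\mapsto\log L(xU)$ at $S$ is $G_U=g(SU)U^{\mathsf T}$.

*Proposition 3.2:* Under (3.7), for $0<b\le a$,

$$
E\sup_{U,V\in\mathcal G}\big|G_U\cdot G_V-4\lambda_bT\,\xi(U^{\mathsf T}V)\big|\le CbT .
$$

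*Proof:* Write $S=bY+\sqrt{1-b^2}Z$, where $Y$ and $Z$ now denote matrices of independent copies. Uniformly in $U$, the entries of $SU$ have bounded moments, and those of $SU-ZU$ have $L^p$ norms $O(b)$ for each $p$. By (3.6), each entry of

$$
g(SU)-\kappa_Yb^4H_3(ZU)/6
$$

has $L^2$ norm $O(b^5)$. Standard Gaussian variables with correlation $\rho$ satisfy $E[H_3(z)H_3(z')]=6\rho^3$. Hence

$$
E[G_U\cdot G_V]=4\lambda_bT\xi(U^{\mathsf T}V)+O(KTb^9),\qquad E\|G_U\|^2\le CKTb^8 .
$$

For either sign, $N=\|G_U\pm G_V\|$ is a $Cb^2$-Lipschitz function of $S$. Put $\bar N=(EN^2)^{1/2}$; by (2.3), $|\bar N-EN|\le Cb^2$.

The group $\mathcal G$ has a $K^{-1/2}$-net in operator norm with at most $(CK)^T$ points. By (3.6), moving $U$ to its nearest net point changes $G_U$ by at most $Cb^2K^{-1/2}\|S\|$. Applying (2.3) and a union bound on the net, and using $E\|S\|^2=KT$, we get

$$
E\sup_{U,V}(N-\bar N)^2\le Cb^4T\log K .
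$$

Consequently,

$$
E\sup_{U,V}|N^2-\bar N^2|\le CT\big(b^6\sqrt{K\log K}+b^4\log K\big).
$$

Since $K\le Ca^{-8}$ and $b\le a$, this bound and $KTb^9$ are both at most $CbT$. Polarization completes the proof. ■

### C. Bounds for the Log Likelihood

Define

$$
\Psi(q)=\tfrac12D(4\lambda q^3)-\tfrac32\lambda q^4,\qquad \lambda_c=\Lambda_c/24 .
$$

By (2.5), for every $q>0$,

$$
\Psi(q)\le\tfrac32\lambda q^4\big[(\lambda/\lambda_c)^{1/3}-1\big], \tag{3.8}
$$

with equality when $4\lambda q^3=r_*$.

*Proposition 3.3:* Assume (3.7). For every $q>0$,

$$
T^{-1}E\log\bar L(S)\ge\Psi(q)-Ca-o(1). \tag{3.9}
$$

For $0<q\le1$, $\delta>0$ and $h\in\mathbb R^T$ with $\|h\|\le1$, let

$$
\mathcal B(q,h)=\{U:\ \xi(U)\le q^4,\ h\cdot u\ge q-\delta\}.
$$

Then, uniformly in $q$ and $h$,

$$
T^{-1}E\log\int_{\mathcal B(q,h)}L(SU)\,dU\le\Psi(q)+4\lambda\delta+Ca+o(1). \tag{3.10}
$$

*Proof:* Let $\mathcal B\subset\mathcal G$ have positive measure, and let $w$ be an independent standard Gaussian vector in $\mathbb R^T$. With $r=4q^3(\lambda-\lambda_b)$, put

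$$
\Phi(b)=\frac1TE\log\int_{\mathcal B}L(SU)\exp\big\{\sqrt{rT}\,w\cdot u+rT\,h\cdot u-rT/2\big\}\,dU ,
$$

where both $L$ and the law of $S$ have amplitude $b$. Brackets $\langle\cdot\rangle$ denote the average over independent $U,V$ drawn from the normalized integrand.

*Step 1: the derivative.* Gaussian integration by parts in $w$ shows that the partial derivative with respect to $r$ is

$$
E\langle h\cdot u-\tfrac12u\cdot v\rangle .
$$

Next, let $\mathcal L=\Delta-x\cdot\nabla$. The Hermite expansion shows that $L$ solves $-b\,\partial_bL=\mathcal LL$. By rotation invariance, so does the integral $J(x)$ that appears in $\Phi$, when $r$ and $w$ are held fixed. Writing $E_0$ for the standard Gaussian expectation in $x$ and integrating by parts,

$$
\begin{aligned}
-b\,\partial_bE_0[L\log J]
&=E_0[(\mathcal LL)\log J+L\,\mathcal LJ/J]\\
&=E_0\big[L\,(\|\nabla\log J\|^2-2\nabla\log L\cdot\nabla\log J)\big].
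\end{aligned}
$$

There are no boundary terms, since these gradients grow at most linearly and $f$ has Gaussian tails. After averaging over $w$, the right side equals $E\langle G_U\cdot G_V-2G_I\cdot G_U\rangle$. Proposition 3.2 and the identity $b\,d\lambda_b/db=8\lambda_b$ now give

$$
\Phi'(b)=\frac{d\lambda_b}{db}\,E\Big\langle\big[\xi(U)-4q^3h\cdot u\big]-\tfrac12\big[\xi(U^{\mathsf T}V)-4q^3u\cdot v\big]\Big\rangle+O(1). \tag{3.11}
$$

The remainder is bounded by $C$, so its integral over $(0,a)$ is at most $Ca$ in modulus. Since $u\cdot v$ is the diagonal entry of $U^{\mathsf T}V$,

$$
\xi(U^{\mathsf T}V)-4q^3u\cdot v\ge(u\cdot v)^4-4q^3u\cdot v\ge-3q^4. \tag{3.12}
$$

*Step 2: the initial value.* At $b=0$ we have $L=1$ and $r=4\lambda q^3$. For $\mathcal B=\mathcal G$, the integral factors over frequencies. With $\tilde h_k=\sum_sh_se^{-2\pi iks/T}$,

$$
\Phi(0)=\frac1T\sum_{0<k<T/2}E\log I_0\Big(2\sqrt r\,\big|\nu+\sqrt r\,|\tilde h_k|\big|\Big)-\frac r2+O(T^{-1/2}).
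$$

The summand is an increasing concave function of $|\tilde h_k|^2$, for two reasons. First, $y\mapsto\log I_0(2\sqrt{ry})$ is increasing and concave, by the product formula for $I_0$. Second, $|\nu+\sqrt y|^2$ is distributed as $|\nu|^2$ plus an independent compound Poisson process at time $y$, with unit exponential jumps.

Since $\sum_{0<k<T/2}|\tilde h_k|^2\le T/2$, Jensen's inequality yields

$$
\Phi(0)\le\tfrac12D(r)+o(1). \tag{3.13}
$$

Equality holds when $h=(1,0,\ldots,0)^{\mathsf T}$. The inequality remains true for any smaller $\mathcal B$.

*Step 3: the two bounds.* For $\mathcal B=\mathcal B(q,h)$, the first square bracket in (3.11) is at most $-3q^4+4\delta$. By (3.12), the whole average is at most $-\frac32q^4+4\delta$. Integrating and using (3.13) proves (3.10).

For (3.9), take $\mathcal B=\mathcal G$ and $h=(1,0,\ldots,0)^{\mathsf T}$. Suppose that $U^0$ is uniform on $\mathcal G$ and that one observes $S(U^0)^{\mathsf T}$ and $\sqrt{rT}u^0+U^0w$. The normalized integrand is then the law of $(U^0)^{\mathsf T}U'$, where $U'$ is a draw from the posterior distribution of $U^0$.

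The true value and posterior draws are exchangeable. Therefore $U$ and $U^{\mathsf T}V$ have the same law under $E\langle\cdot\rangle$, and the two square brackets in (3.11) have the same mean. By (3.12), the whole average is at least $-\frac32q^4$. Integrating proves (3.9). ■

## IV. Asymptotic Properties of the Estimator

### A. From Detection to Separation

Put $m_T(O,\phi)=EF(O,\phi;S)$. Let $O_*$ be the orthogonal matrix with entries

$$
K^{-1/2}[\cos(2\pi jk/K)+\sin(2\pi jk/K)].
$$

Its squared entries are at most $2/K$, so $\Theta(O_*)\le2$.

The next result shows that any persistent difference between $m_T$ at $I$ and at $O_*$ is enough for separation at the parametric rate.

*Proposition 4.1:* Let $K\ge5$, and let $f$ be symmetric and satisfy (2.3). Suppose that, for some 1-Lipschitz $\phi$ with $\phi(0)=0$,

$$
\liminf_{T\to\infty}\,[m_T(I,\phi)-m_T(O_*,\phi)]>0. \tag{4.1}
$$

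Then (2.2) separates at rate $T^{-1/2}$.

*Proof:* The function $F$ is $\sqrt{K/T}$-Lipschitz in $x$. It follows that $m_T$ is bounded by $K$ and is $K$-Lipschitz in $O$. Also,

$$
|m_T(O,\phi)-m_T(O,\phi')|\le2K\sup_x\frac{|\phi(x)-\phi'(x)|}{1+x^2},
$$

so (4.1) holds for one of the $\phi_n$.

*Step 1: reduction to a deterministic inequality.* By (2.3),

$$
E\|F(\cdot,\cdot\,;S)-m_T\|_*^2\le\varsigma K/T .
$$

Let $R_0=(AA^{\mathsf T})^{-1/2}A$, which is orthogonal. Then $\hat\Sigma^{-1/2}A=R_0+O_P(T^{-1/2})$, and hence

$$
\|\hat F-m_T^{R_0}\|_*=O_P(T^{-1/2}).
$$

Define $d_T(M)=\|m_T^M-m_T\|_*$. By invariance of $dO$, we have $d_T(MM')\le d_T(M)+d_T(M')$. Moreover, $d_T$ vanishes on $\mathcal W$, because $\Pi S$ has the law of $S$.

The same invariance shows that, uniformly in $N\in\mathrm O(K)$, the criterion in (2.2) at $R=R_0N$ equals

$$
\Delta_T(N)+O_P(T^{-1/2}),\qquad \Delta_T(N)=\max_{\Pi\in\mathcal W}d_T(N\Pi N^{\mathsf T}).
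$$

Since $\Delta_T(I)=0$, the matrix $\hat N=R_0^{\mathsf T}\hat R$ satisfies $\Delta_T(\hat N)=O_P(T^{-1/2})$. Also $\hat A^{-1}A=\hat N^{\mathsf T}+O_P(T^{-1/2})$. It therefore suffices to find $c>0$ such that, for all large $T$ and all $N$,

$$
\Delta_T(N)\ge c\operatorname{dist}(N,\mathcal W). \tag{4.2}
$$

Suppose that (4.2) fails. Along a subsequence, there are then $N_T\notin\mathcal W$ with $\Delta_T(N_T)=o[\operatorname{dist}(N_T,\mathcal W)]$. We may assume that $N_T\to N$ and that $m_T(\cdot,\phi_n)\to m(\cdot,\phi_n)$ uniformly, for each $n$.

The set $\Gamma=\{M:m^M=m\}$ is a closed subgroup of $\mathrm O(K)$. It contains every limit of matrices $M_T$ with $d_T(M_T)\to0$. In particular, it contains $\mathcal W$ and $N\mathcal WN^{\mathsf T}$. By (4.1), it is not all of $\mathrm O(K)$.

*Step 2: $\Gamma$ is finite and $N\in\mathcal W$.* The Lie algebra of $\Gamma$ is a space of antisymmetric matrices invariant under conjugation by $\mathcal W$. Sign changes isolate each pair of entries $(i,j),(j,i)$, and permutations act transitively on these pairs. The Lie algebra is therefore zero or the whole space. As $\Gamma$ contains a reflection and is a proper subgroup, it must be finite.

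The reflections in $\Gamma$ generate a finite irreducible reflection group containing $\mathcal W$. In dimension $K\ge5$, such a group has type $A_K$, $B_K$, $D_K$, $E_6$, $E_7$ or $E_8$ [18, Ch. 2]. Only type $B_K$ has mirrors meeting at angle $\pi/4$, as $\mathcal W$ does. Comparing orders, this group is $\mathcal W$.

The group $N\mathcal WN^{\mathsf T}$ is generated by reflections of $\Gamma$, so it also equals $\mathcal W$. The mirrors of $\mathcal W$ form two orbits, of sizes $K$ and $K(K-1)$. Hence $N$ preserves the first orbit, which consists of the coordinate hyperplanes, and $N\in\mathcal W$.

*Step 3: linear growth.* After multiplying on the right by an element of $\mathcal W$, we may write

$$
N_T=\exp(\delta_TE_T),\qquad 0<\delta_T\to0,\qquad \Delta_T(N_T)=o(\delta_T).
$$

Here $E_T$ is antisymmetric of unit norm and, along a further subsequence, converges to some $E_\infty$. Choose a diagonal sign matrix $\Pi$ with $E'=E_\infty-\Pi E_\infty\Pi\ne0$. Then

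$$
M_T=N_T\Pi N_T^{\mathsf T}\Pi=I+\delta_TE'+o(\delta_T),\qquad d_T(M_T)=o(\delta_T).
$$

By subadditivity, $d_T(M_T^{\lfloor t/\delta_T\rfloor})\to0$ for every $t>0$. Thus $\exp(tE')\in\Gamma$ for every $t>0$, which contradicts the finiteness of $\Gamma$. ■

### B. Separation When There Are Enough Sources

*Proof of Theorem 2.1:* Let $s$ have density $f$, and let $z$ be standard Gaussian. Since $f$ is symmetric and non-Gaussian, there is $\omega>0$ with

$$
\beta=E\cos\omega s-e^{-\omega^2/2}\ne0 .
$$

Take $\phi(x)=\delta(\cos\omega x-1)$, where $\delta$ has the sign of $\beta$ and is so small that $|\delta|\omega\le1$ and $\varsigma\delta^2\omega^2\le\delta\beta$.

The matrices $U$ within $1/K$ of $I$ in operator norm have Haar measure at least $(\pi K)^{-T}$. Restricting the integral to them gives

$$
m_T(I,\phi)\ge KE\phi(s)-1-\log(\pi K).
$$

Each entry of $O_*SU$ is a sum $\sum_jw_js_j$ of independent source samples, with $\sum_jw_j^2=1$ and $\sum_jw_j^4\le2/K$. Comparing characteristic functions factor by factor, its characteristic function at $\omega$ is within $C/K$ of $e^{-\omega^2/2}$, where $C$ depends only on $f$ and $\omega$.

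The sum of the entries of $\phi(O_*SU)$ is $|\delta|\omega\sqrt{KT}$-Lipschitz in $S$. Jensen's inequality and (2.3) therefore give

$$
m_T(O_*,\phi)\le KE\phi(z)+C|\delta|+K\varsigma\delta^2\omega^2/2 .
$$

The difference of the two bounds is at least $K\delta\beta/2-\log(\pi K)-1-C|\delta|$, which is positive for large $K$. Proposition 4.1 applies. ■

*Proof of Theorem 2.2, part 1:* First let $K$ be the smallest integer with $K\kappa^2\ge\Lambda_c+\epsilon$. For small $a$, it is at least 5 and satisfies (3.7). Use (3.9) with $4\lambda q^3=r_*$. By the equality case of (3.8), for small $a$,

$$
\liminf_{T\to\infty}T^{-1}E\log\bar L(S)\ge\delta_0, \tag{4.3}
$$

where $\delta_0>0$ depends only on $\epsilon$.

The quantity $E\log\bar L(S)$ is a Kullback–Leibler divergence between laws of periodograms, and it cannot increase when sources are discarded. Thus (4.3) holds for all larger $K$.

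Next, apply Proposition 3.1 in dimension $KT$ to the map $x\mapsto O_*xU$. For this map, $\Theta$ equals $\Theta(O_*)\Theta(U)\le2T$. By Jensen's inequality,

$$
T^{-1}E\log\bar L(O_*S)\le T^{-1}\log\int E_0[L(x)L(O_*xU)]\,dU\le Ca^8 .
$$

By (3.5), $T^{-1}\log\bar L(OS)$ differs from $F(O,\phi_a;S)$ by a term that does not depend on $O$. Hence (4.1) holds with $\phi=\phi_a$ once $Ca^8<\delta_0$, and Proposition 4.1 applies. ■

### C. Impossibility Below the Threshold

*Proof of Theorem 2.2, part 2:* Let $\mathbb P$ be the law of the periodogram of $S$, and $\mathbb Q$ that of standard Gaussian white noise. We shall prove that, uniformly over events $\mathcal A$,

$$
\mathbb P(\mathcal A)\le C\sqrt{\mathbb Q(\mathcal A)}+o(1). \tag{4.4}
$$

This inequality is preserved when sources are discarded. We may therefore take $K$ to be the largest integer with $K\kappa^2\le\Lambda_c-\epsilon$. Then $\lambda\to(\Lambda_c-\epsilon)/24\in(0,\lambda_c)$ as $a\to0$.

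Proposition 3.1, applied to each row, gives

$$
EL(SU)=E_0[L(x)L(xU)]\le e^{B\Theta(U)},
$$

where $B\ge1$ depends only on the law of $Y$. Put $\eta=(8B)^{-1/2}$. Split the integral (2.1) as $\bar L(S)=L_1+L_2$, where $L_1$ is the part over $\{\xi(U)\le\eta^4\}$.

*Step 1: $EL_1\le C$.* Let $y=\sqrt Tu$. On the set considered, $y_s^2\le\eta^2T$, so $By_s^4/T\le y_s^2/8$. Using $e^x\le1+xe^x$,

$$
e^{B\Theta(U)}=\prod_se^{By_s^4/T}\le\prod_s\Big(1+\frac{CB}Te^{y_s^2/4}\Big).
$$

Under $dU$, the Fourier coefficients of $y$ are the $\zeta_k$. The inequalities $I_0(2x)\le e^{x^2}$ and $\cosh x\le e^{x^2/2}$ give

$$
\int e^{w\cdot y}dU\le e^{\|w\|^2/2},\qquad w\in\mathbb R^T .
$$

Average this over $w$ with independent $N(0,1/2)$ coordinates on an index set $\mathcal J$ and zeros elsewhere. We obtain

$$
\int\exp\Big(\sum_{s\in\mathcal J}y_s^2/4\Big)dU\le2^{|\mathcal J|/2}.
$$

Expanding the product now yields $EL_1\le(1+\sqrt2CB/T)^T\le e^{\sqrt2CB}$.

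*Step 2: $L_2\to0$ in probability.* By (3.8), there is $\delta_1>0$, depending on $Y$ and $\epsilon$, such that $\Psi(q)\le-2\delta_1$ for all $q\ge\eta$ and all small $a$. Choose $\delta$ with $1/\delta$ an integer and $4\lambda_c\delta\le\delta_1/2$. For small $a$, the right side of (3.10) is then at most $-\delta_1+o(1)$ whenever $\eta\le q\le1$.

We claim that polynomially many sets $\mathcal B(q,h)$ with $\eta\le q\le1$ cover $\{\xi(U)>\eta^4\}$. Given such a $U$, let $\mu=\xi(U)^{1/4}\le1$ and $h^0_s=u_s^3/\mu^3$. Then $h^0\cdot u=\mu$, and $\|h^0\|\le1$ because the $\ell^6$ norm of $u$ is at most its $\ell^4$ norm.

Obtain $h$ by rounding each coordinate of $h^0$ toward zero, to a multiple of $\delta'=(\eta\delta/2)^{3/2}$. The loss is

$$
(h^0-h)\cdot u\le\delta'^{2/3}\sum_s|u_s|\,|h_s^0|^{1/3}=\delta'^{2/3}/\mu\le\delta/2 .
$$

If $q$ is the smallest multiple of $\delta/2$ not less than $\mu$, then $U\in\mathcal B(q,h)$. The vector $h$ has at most $\delta'^{-2}$ nonzero coordinates, so the number of pairs $(q,h)$ is polynomial in $T$. This proves the claim. Sets of measure zero in the cover can be ignored.

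By (3.5), $\log\int_{\mathcal B}L(SU)dU$ is the sum of two terms. One is an affine function of $\|S\|^2$. It is the same for all $\mathcal B$ and fluctuates by $O_P(\sqrt T)$. The other is $\sqrt{KT}$-Lipschitz in $S$. By (2.3), it exceeds its mean by $\delta_1T/4$ with a probability that is exponentially small in $T$, uniformly in $\mathcal B$.

A union bound shows that, with probability tending to one, every integral in the cover is at most $e^{-\delta_1T/2}$. Hence $L_2\to0$ in probability.

*Step 3: conclusion.* For every $M>0$,

$$
\mathbb P(\mathcal A)\le(M+1)\mathbb Q(\mathcal A)+P(L_1>M)+P(L_2>1)
\le(M+1)\mathbb Q(\mathcal A)+C/M+o(1).
$$

The last term does not depend on $M$ or $\mathcal A$. Optimizing over $M$ gives (4.4).

For fixed $A$, the event in (2.6) depends only on the periodogram of $S$, so (4.4) applies to it. When $S$ is Gaussian and $A$ is uniform on $\mathrm O(K)$, the record $X=AS$ is independent of $A$. Then $\hat b^{\mathsf T}A$ is a uniform unit vector, and the event has probability $p_K(\rho)$. Averaging (4.4) over $A$ and applying Jensen's inequality proves (2.6). ■

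## V. Some Numerical Values

The values in this section are approximate and are not used in the proofs. For large $r$,

$$
D(r)\approx r-\tfrac12\log(4\pi r/e)+1/(8r).
$$

Using this expansion in (2.5) gives $r_*\approx4.2$, $D(r_*)\approx2.8$ and $\Lambda_c\approx38$.

For a binary signal in Gaussian noise, $\kappa=-2a^4$, so the critical number of sources is asymptotic to $\Lambda_c/(4a^8)$. More generally, the negentropy of the source vector is $K\kappa^2/48$ to leading order. The threshold thus corresponds to a total negentropy of about $0.8$ nat per time sample, whatever the weak signal $Y$ in (2.4).

## VI. Conclusion

Distinct spectra are not necessary for separation from the periodogram. Sufficiently many white sources with a common symmetric non-Gaussian density satisfying (2.3) can be separated blindly at rate $T^{-1/2}$. For the weakly non-Gaussian sources (2.4), the transition from impossibility to this rate occurs at $K\kappa^2=\Lambda_c+o(1)$ as $a\to0$. Multichannel surrogate data obtained by randomizing a common phase at each frequency [19] have the same periodogram as the record. Above the threshold, they therefore still reveal the mixing matrix.

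We have not treated skewed or unequally distributed sources, nor found the exact critical number for strongly non-Gaussian ones. We make no claim of asymptotic efficiency for (2.2). Its evaluation requires integration over about $T/2$ phases, and whether a polynomial-time procedure can reach the threshold remains open.
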